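# Facets of the Evasive Flow Capturing Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Evasive Flow Capturing Problem, stations are placed on the arcs of a network, and drivers avoid them whenever a detour of bounded length allows it. Arslan, Jabali, and Laporte (2018) solve the problem with a pathcut formulation. They state that a cut inequality defines a facet exactly when its path contains no path of another flow. We show that this condition is neither necessary nor sufficient. Under two normalizing assumptions on the instance, we replace it with a rank formula that gives the exact dimension of the face of every inequality in a much larger class, the blocking inequalities. For cut inequalities of shortest paths in two-way networks with a common tolerance, the formula becomes an explicit facet condition, and testing it is NP-complete. We then construct new facets from paths with detours. For integer lengths, all blocking inequalities with support of bounded treewidth can be enforced in pseudopolynomial time. On a family of single-flow instances with $n$ nodes, one new facet multiplies the linear programming bound by at least $(n+3)/8$. No larger order of growth is possible for a single flow.

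*Key words:* location, evasive flow capturing, facets, length-bounded cuts, separation

## 1. Introduction

This paper corrects and extends the known facet theorem for the Evasive Flow Capturing Problem (EFCP). In this problem, an authority installs stations on a road network. Each unlawful driver takes a shortest path free of stations, unless its length exceeds a given bound, in which case the driver is deterred. The authority minimizes the sum of installation costs and damage costs.

The EFCP is due to Marković, Ryzhov, and Schonfeld (2015), whose model lists all acceptable paths. Arslan, Jabali, and Laporte (2018), hereafter AJL, derived a formulation with one *cut inequality* per acceptable path and solved it by branch-and-cut. Their main polyhedral statement is Proposition 4 of their accepted manuscript. It asserts that the cut inequality of a path defines a facet if and only if no subpath joins the origin and destination of another flow. Bogyrbayeva and Kwon (2021) later treated pessimistic variants. We know of no subsequent facet result for the AJL polytope.

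Two neighboring lines of research are relevant. The first concerns the removal of paths from a graph. Baier et al. (2010) study length-bounded cuts and the gap of their path relaxation. Covering formulations for related interdiction problems are developed by Israeli and Wood (2002), Magnouche and Martin (2020), and Wei and Walteros (2022). Croella et al. (2026) use detour lengths to tighten the coefficients of an interdiction model. Chimani, Juhnke-Kubitzke, and Nover (2021) show that a path inequality defines a facet of the multicut dominant when the path contains no other terminal pair.

The second line concerns polytopes with variables that record connectivity, such as lifted multicut polytopes (Andres et al. 2023). When the graph of every flow is a single path, the AJL polytope is affinely equivalent to a multilinear polytope. Our rank criterion is in the spirit of the lifting results of Del Pia and Khajavirad (2017) for that case.

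Under assumptions (A1) and (A2) of Section 2, we make the following contributions.

- We determine the dimension of the face of every *blocking inequality* (Proposition 2, our main result). This gives a necessary and sufficient facet condition for a class that contains the cut inequalities.
- We refute both directions of the AJL condition on five-node networks. We give an explicit replacement for shortest paths in two-way networks with a common tolerance (Proposition 4), and prove that testing it is NP-complete (Proposition 5).
- We characterize the extreme blocking inequalities supported on a series of bundles of parallel paths (Proposition 6). They define facets, for example, when there is a single flow.
- For integer lengths, we enforce all blocking inequalities of bounded treewidth in pseudopolynomial time (Proposition 7).
- We show that the worst-case single-flow gap of the AJL formulation is linear in the number of nodes, and that one new facet can close a gap of this order (Proposition 8).

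Section 2 fixes the model, and Section 3 contains the polyhedral analysis. Section 4 measures the gain in the lower bound. Conclusions follow in Section 5.

## 2. Formal Problem Definition

Let $G=(N,A)$ be a directed graph without loops or parallel arcs. Arc $e$ has length $d_e>0$ and station cost $w_e\ge0$. A flow $f\in F$ has an origin $s_f$, a destination $t_f\neq s_f$, a damage coefficient $c_f\ge0$ and a tolerance $\lambda_f\ge1$. Let $\xi_f<\infty$ be the distance from $s_f$ to $t_f$, and put $\bar\lambda_f=\lambda_f\xi_f$.

Paths are elementary and are identified with their arc sets. A *route* of $f$ is an $s_f$–$t_f$ path of length at most $\bar\lambda_f$, and $P_f$ is the set of these routes. For $S\subseteq A$, we write $\chi^S$ for its incidence vector, $N(S)$ for the ends of its arcs, and $x(S)=\sum_{e\in S}x_e$.

Each flow has a subgraph $G_f=(N_f,A_f)$, with $N_f=N(A_f)$, that contains all its routes. AJL use the *non-dominated* arcs, namely those on an $s_f$–$t_f$ walk of length at most $\bar\lambda_f$. All our examples use this choice. The pathcut model is

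$$\text{(PM)}\quad\text{minimize}\ \ \sum_{e\in A}w_ex_e+\sum_{f\in F}\sum_{e\in A_f}c_fd_er^f_e \tag{1}$$

subject to

$$x(p)+u_f\ge1\qquad f\in F,\ p\in P_f, \tag{2}$$

$$r^f(\delta^+(v))-r^f(\delta^-(v))=\begin{cases}u_f&v=s_f\\-u_f&v=t_f\\0&\text{otherwise}\end{cases}\qquad f\in F,\ v\in N_f, \tag{3}$$

$$0\le r^f_e\le1-x_e\qquad f\in F,\ e\in A_f, \tag{4}$$

$$x\in\{0,1\}^A,\qquad 0\le u_f\le U\quad f\in F. \tag{5}$$

Here $x$, $u$ and $r$ are the location, flow and arc variables, and (2) are the cut inequalities. The AJL model has $U=\infty$. Since $u_f$ is meant to indicate that $f$ escapes, we also allow $U=1$. Our statements hold for both values unless one is specified. Let $\mathscr P$ be the convex hull of the solutions of PM.

A *bridge* of $G_f$ is an arc that belongs to all its $s_f$–$t_f$ paths. We assume the following throughout.

**(A1)** Different flows have different origin-destination (OD) pairs, and no route is a single arc.

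**(A2)** Every arc of $G_f$ lies on an $s_f$–$t_f$ walk in $G_f$, and no bridge lies on a directed cycle of $G_f$.

**Remark 1.** AJL also exclude single-arc routes, by subdividing them. As for (A2), let $e$ be a bridge and let $W$ be the set of nodes reachable from $s_f$ in $G_f-e$. Only $e$ leaves $W$, so an arc entering $W$ lies on no $s_f$–$t_f$ path. Every cycle through $e$ contains such an arc. Repeatedly deleting these arcs, and the arcs on no $s_f$–$t_f$ walk, therefore yields (A2) without losing a path. The assumption is implicit in the AJL dimension count, which uses $|A_f|-|N_f|+2$ linearly independent paths. Such paths span the solutions of (3) and hence cover every non-dominated arc. □

A location vector is described by its set $O=\{e:x_e=0\}$ of *open* arcs. Put $\ell_g(O)=1$ if $O$ contains a route of $g$, and $\ell_g(O)=0$ otherwise. Let $\kappa_g(O)$ be the minimum of $U$ and the largest number of arc-disjoint $s_g$–$t_g$ paths in $O\cap A_g$. Then $(x,u)$ extends to a solution of PM if and only if

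$$\ell_g(O)\le u_g\le\kappa_g(O)\qquad g\in F. \tag{6}$$

## 3. Methodology

Section 3.1 removes the arc variables from the analysis, and Section 3.2 proves the dimension formula. We specialize it to cut inequalities in Section 3.3 and settle the complexity of their facet condition in Section 3.4. New facets and their separation are the subjects of Sections 3.5 and 3.6.

### 3.1. Elimination of the Arc Variables

Let $H$ be the linear space of vectors $(x,u,r)$ satisfying (3). The coordinates $(x,u)$ range freely over $H$.

**Lemma 1.** *An affine function on $H$ that vanishes at all solutions with $x=\mathbf 0$ and $u=\mathbf 1$ depends only on $(x,u)$.*

*Proof.* Fix a flow $g$. For a bridge $e$ of $G_g$, define $W$ as in Remark 1. An $s_g$–$t_g$ walk through an arc entering $W$ would use $e$ twice, so by (A2) no arc enters $W$. Hence every $s_g$–$t_g$ walk uses each bridge exactly once, and every signed circulation is zero on the bridges.

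Let $r'$ be the average of the incidence vectors of all $s_g$–$t_g$ paths in $G_g$. Choose an $s_g$–$t_g$ walk through each arc, and let $r''$ be the average of their multiplicity vectors. For small $\varepsilon>0$, the unit flow $(1-\varepsilon)r'+\varepsilon r''$ equals one on the bridges and lies strictly between zero and one elsewhere. It therefore stays feasible when a small multiple of any signed circulation is added.

The coefficients of $r^g$ in the function are thus orthogonal to all circulations. Two flows of equal value differ by a circulation, so this part of the function depends only on $u_g$. □

**Lemma 2.** *Let $S\subseteq A$. Suppose that $\sum_gb_g\ell_g(O)$ is an affine function of $\chi^O$ on the sets $O\supseteq S$. Then $b_g=0$ for every flow $g$ with $s_g,t_g\notin N(S)$.*

*Proof.* Write $y=\chi^O$. On these sets, every flow $h$ satisfies

$$\ell_h=1-\prod_{q\in P_h}\Big(1-\prod_{e\in q\setminus S}y_e\Big).$$

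In the unique multilinear expansion of $\ell_h$, each monomial is therefore indexed by a set $(q_1\cup\dots\cup q_k)\setminus S$ with $q_1,\dots,q_k\in P_h$.

Let $M$ be inclusion-minimal among the sets $q\setminus S$ with $q\in P_g$. Its monomial has coefficient one in $\ell_g$. The set $M$ contains the first and last arcs of a route, so $|M|\ge2$.

Suppose that $M$ also indexes a monomial of $\ell_h$. No arc of $S$ touches $s_g$, so the corresponding union of routes has an arc leaving $s_g$ and none entering it. Thus $s_h=s_g$. Likewise $t_h=t_g$, and $h=g$ by (A1). The coefficient of $M$ in the sum is therefore $b_g$, and it vanishes because the sum is affine. □

We obtain a short proof of the dimension formula stated by AJL.

**Proposition 1.** *The affine hull of $\mathscr P$ is $H$. Hence $\dim\mathscr P=|A|+\sum_f(|A_f|-|N_f|+2)$.*

*Proof.* By Lemma 1, an affine function on $H$ that vanishes on $\mathscr P$ depends only on $(x,u)$. Evaluate it at $u_g=\ell_g(O)$ and apply Lemma 2 with $S=\emptyset$. The coefficients of $u$ are zero. What remains vanishes for every binary $x$ and is identically zero. Finally, (3) has rank $|N_f|-1$ for each $f$. □

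### 3.2. Blocking Inequalities

Fix a flow $f$. A set $B\subseteq A$ is *blocking* if it meets every route of $f$. Following Fulkerson (1971), consider the polyhedron

$$\mathscr B_f=\{\alpha\in\mathbb R^A_+:\ \alpha(B)\ge1\text{ for all blocking sets }B\}.$$

For $\alpha\in\mathscr B_f$, the *blocking inequality*

$$\alpha x+u_f\ge1 \tag{7}$$

is valid for $\mathscr P$ by (6). The choice $\alpha=\chi^p$ gives (2).

This class captures all covering inequalities with one flow variable. Indeed, suppose that $\alpha x+\beta u_f\ge1$ is valid with $\alpha\ge0$. The solutions with $u_f=0$ give $\alpha\in\mathscr B_f$, and those with $x=\mathbf 0$ and $u_f=1$ give $\beta\ge1$. The inequality then follows from (7) and $u_f\ge0$.

Let $S$ be the support of $\alpha\in\mathscr B_f$, and put

$$\omega(\alpha)=\dim\{a\in\mathbb R^A:\ a_e=0\text{ for }e\notin S,\ \ a(B)=0\text{ for all blocking }B\text{ with }\alpha(B)=1\}.$$

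Thus $\omega(\alpha)=0$ exactly when $\alpha$ is a vertex of $\mathscr B_f$. We then call $\alpha$ and (7) *extreme*.

**Definition 1.** A set $O\subseteq A$ is *tight* if $\alpha(A\setminus O)+\ell_f(O)=1$. A flow $g\ne f$ is *rigid* if it has an end in $N(S)$ and $\ell_g(O)=\kappa_g(O)$ for all tight $O$. A *relation* is a vector $b$, indexed by the rigid flows, such that $\sum_gb_g\ell_g(O)$ is an affine function of $\chi^O$ on the tight sets. We denote the dimension of the space of relations by $\nu(\alpha)$.

**Proposition 2.** *For every $\alpha\in\mathscr B_f$, the face of $\mathscr P$ induced by (7) has dimension*

$$\dim\mathscr P-1-\omega(\alpha)-\nu(\alpha).$$

*In particular, (7) defines a facet if and only if $\alpha$ is extreme and there is no nonzero relation.*

*Proof.* By (6), a solution lies on the face if and only if $O$ is tight and $u_f=\ell_f(O)$. The set $S$ contains a route of $f$, since otherwise $A\setminus S$ would be a blocking set of weight zero. Hence every $O\supseteq S$ is tight, and the face contains all solutions with $x=\mathbf 0$ and $u=\mathbf 1$.

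By Proposition 1 and Lemma 1, the codimension of the face is the dimension of the space of affine functions of $(x,u)$ that vanish on it. One such function is $\alpha x+u_f-1$. The codimension is therefore $1+\dim Z$, where $Z$ consists of the vanishing functions of the form

$$\psi=a_0+ax+\sum_{g\ne f}b_gu_g.$$

Let $\psi\in Z$. If $\ell_g(O)<\kappa_g(O)$ for some tight $O$, then $u_g$ can vary on the face while $x$ and the other flow variables stay fixed. Thus $b_g=0$. If $g$ has no end in $N(S)$, we take $u=\ell(O)$ for all $O\supseteq S$, and Lemma 2 gives $b_g=0$. So only rigid flows occur in $\psi$.

For a rigid flow, $u_g=\ell_g(O)$ at every solution on the face. Consequently $\psi\mapsto b$ maps $Z$ onto the space of relations.

Its kernel consists of the pairs $(a_0,a)$ with $a_0+a(A\setminus O)=0$ for all tight $O$. The tight sets with $\ell_f(O)=1$ are the supersets of $S$. They impose exactly $a_0=0$ and $a_e=0$ for $e\notin S$. The other tight sets are the complements of the blocking sets $B$ with $\alpha(B)=1$, and they impose $a(B)=0$. The kernel has dimension $\omega(\alpha)$, so $\dim Z=\omega(\alpha)+\nu(\alpha)$. □

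**Corollary 1.** *Suppose that no flow $g\ne f$ has an end in $N(S)$, or that $U=\infty$ and $G_g$ has no bridge for every such flow. Then (7) defines a facet if and only if $\alpha$ is extreme.*

*Proof.* The set $A$ is tight. If $U=\infty$ and $G_g$ has no bridge, Menger's theorem gives $\kappa_g(A)\ge2>\ell_g(A)$. So in both cases no flow is rigid. □

### 3.3. Polyhedral Analysis of the Cut Inequalities

Now let $\alpha=\chi^p$ for a route $p$ of $f$. The set $A\setminus(p-e)$ is blocking for each $e\in p$, so $\omega(\chi^p)=0$. A set is tight if it contains $p$, or if it misses exactly one arc of $p$ and contains no route of $f$.

Call $g\ne f$ *nested* if a subpath $p_g$ of $p$ is a route of $g$. Two examples show that nesting does not decide the facet question. Both have unit lengths and all tolerances equal to one.

**Example 1 (the AJL condition is not necessary).** Let $U=\infty$, and take the arcs $(1,2),(2,3),(2,4),(3,5),(4,5)$. Let $f$ go from 1 to 5, let $g$ go from 2 to 5, and let $p$ visit $1,2,3,5$. Then $g$ is nested. However, $G_g$ has no bridge, so (2) defines a facet by Corollary 1. The AJL necessity argument uses the inequality $u_g\le u_f+x(p\setminus p_g)$, which fails here at $x=\mathbf 0$, $u_f=1$, $u_g=2$. Section 3.4 gives counterexamples for $U=1$ as well.

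**Example 2 (the AJL condition is not sufficient).** Take the directed cycle $1,2,3,4,5,1$. Let $f$ go from 1 to 4 along $p$, and add flows with OD pairs $(4,1),(3,1),(4,2),(3,2)$. No subpath of $p$ leads from the origin to the destination of any of these four flows. Each $G_g$ is a path, so $u_g=\prod_{e\in A_g}(1-x_e)$ in every solution. Therefore

$$u_{41}-u_{31}-u_{42}+u_{32}=u_{41}\,x_{34}\,x_{12}.$$

On the face of (2) we have $x(p)\le1$, so the left-hand side vanishes there. By Proposition 1, the face has codimension at least two.

**Definition 2.** A nested flow $g$ is *locked* if $\kappa_g(A)=1$ and the following holds. For every $e\in p_g$ and every $s_g$–$t_g$ path $q$ in $G_g-e$, the set $(p-e)\cup q$ contains a route of $f$.

If $g$ is locked and $O$ is tight, then

$$\ell_g(O)=\kappa_g(O)=1-|p_g\setminus O|. \tag{8}$$

This is clear when $p_g\subseteq O$. Otherwise $O$ contains $p-e$ for some $e\in p_g\setminus O$ and contains no route of $f$. It then contains no $s_g$–$t_g$ path of $G_g$. By (8), a locked flow is rigid and its unit vector is a relation.

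We next locate the relations that vanish on the nested flows. We use the following terms.

- The *trace* of a path $q$ is $q\setminus p$. A route is *reduced* if its trace is inclusion-minimal among those of the routes of its flow.
- A *bypass* of $e\in p$ is a path with no arc of $p$ that starts on $p$ at or before the tail of $e$ and ends on $p$ at or after its head.
- A path *doubles back* if it contains both an arc of $p$ and a bypass of that arc.
- A *cyclic family* consists of at least two paths with the same nonempty trace and with all their ends on $p$, whose OD pairs form a cycle when read as undirected edges. Two parallel edges count as a cycle.

The four additional routes in Example 2 form a cyclic family.

**Lemma 3.** *Let $b\neq0$ be a relation that vanishes on the nested flows. Consider the reduced routes of the flows with $b_g\ne0$. Either one of them doubles back, or some of them, possibly together with one single-arc path, form a cyclic family.*

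*Proof.* Write $\sum_gb_g\ell_g(O)+a(O)+a_0=0$ for all tight $O$. The tight sets $p$ and $p-e$ contain no route of a flow with $b_g\neq0$. They give $a_0=0$ and $a_e=0$ for $e\in p$.

Regard each arc with $a_e\ne0$ as an artificial flow, with coefficient $a_e$ and with that arc as its only route. Call a real or artificial flow *active* if its coefficient is nonzero. Let $M$ be inclusion-minimal among the traces of routes of active flows. Then $M\ne\emptyset$. Let $Q$ be the set of routes of active flows contained in $p\cup M$. They all have trace $M$ and are reduced, and at most one is a single arc.

The paths in $Q$ have distinct OD pairs. Otherwise two of them would leave some node by different arcs. One of these arcs is outside $p$, so it lies in $M$ and hence in both paths. This is impossible for elementary paths. By (A1), the paths in $Q$ thus correspond one-to-one to the active flows with a route in $p\cup M$. Write $b_q\ne0$ for the coefficient belonging to $q$. The tight set $p\cup M$ gives

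$$\sum_{q\in Q}b_q=0. \tag{9}$$

Suppose that no path in $Q$ doubles back, and let $e\in p$ belong to some $q\in Q$. An $s_f$–$t_f$ path in $(p-e)\cup M$ would pass from before $e$ to after $e$ between two consecutive visits to $N(p)$. That piece would be a bypass of $e$ contained in $M\subseteq q$. Hence no such path exists, and $(p-e)\cup M$ is tight. This gives $\sum_{q\not\ni e}b_q=0$, and then $\sum_{q\ni e}b_q=0$ by (9).

Equation (9) gives the same conclusion for the arcs of $M$. Therefore $\sum_qb_q\chi^q=0$. Taking the net outflow at each node shows that no node is an end of exactly one path in $Q$. The OD pairs consequently contain an undirected cycle.

Finally, suppose that some path in $Q$ starts at $v\notin N(p)$. Then $p\cup M$ has an arc of $M$ leaving $v$ and no arc entering it, so every path in $Q$ starts at $v$. Their destinations are distinct, and each is an end of exactly one path, a contradiction. The same argument applies to destinations. □

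**Proposition 3.** *Let $p$ be any route, and let $k$ be the number of locked flows. The face of (2) has codimension at least $1+k$. Equality holds under the following three conditions:*

*(a) every rigid nested flow is locked;*

*(b) no reduced route of a rigid flow doubles back;*

*(c) no cyclic family consists of reduced routes of non-nested rigid flows and at most one single arc.*

*Condition (b) always holds if $G$ is acyclic or $p$ is a shortest path.*

*Proof.* By (8), we have $\nu(\chi^p)\ge k$. Under (a), any relation can be made to vanish on the nested flows by subtracting multiples of the unit vectors of locked flows. Under (b) and (c), the remainder is zero by Lemma 3. Proposition 2 now gives the first two claims.

A path that doubles back contradicts any topological order of $G$. If $p$ is shortest, replace a bypass in a route by the segment of $p$ with the same ends. The resulting walk is no longer, and it contains a route with a strictly smaller trace. So reduced routes contain no bypass. □

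Call $G$ *two-way* if every arc has a reverse arc of equal length. For the inequalities with which AJL initialize their algorithm, the side conditions then disappear.

**Proposition 4.** *Let $G$ be two-way, let all flows have the same tolerance $\lambda$, and let $p$ be a shortest $s_f$–$t_f$ path. The codimension of the face of (2) is one plus the number of locked flows. In particular, (2) defines a facet if and only if no flow is locked.*

*Proof.* We first show that a rigid nested flow $g$ is locked. Rigidity gives $\kappa_g(A)=1$. Suppose that $O=(p-e)\cup q$ contains no route of $f$, for some $e$ and $q$ as in Definition 2. Then $O$ is tight and $\kappa_g(O)\ge1$, so $O$ contains a route $q'$ of $g$. Replacing $p_g$ by $q'$ in $p$ gives an $s_f$–$t_f$ walk in $O$ of length at most

$$\xi_f+(\lambda-1)\xi_g\le\lambda\xi_f.$$

This walk contains a route of $f$, a contradiction.

It remains to show that a relation $b$ vanishing on the nested flows is zero. Since $p$ is shortest, a flow $g\neq f$ with both ends on $p$ is either nested or has $t_g$ before $s_g$. In the second case, the reversed segment of $p$ is a route of $g$, and it has at least two arcs.

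Evaluate the relation on the tight sets $p\cup Y$, where $Y$ ranges over the sets of reversed arcs of $p$. Flows with an end off $p$ contribute zero. Each flow with $t_g$ before $s_g$ contributes $b_g$ times the product of the indicators of the arcs in its reversed segment. These are distinct monomials of degree at least two, so their coefficients vanish.

Thus no flow with $b_g\ne0$ has both ends on $p$. By Proposition 3, no reduced route of a rigid flow doubles back. Lemma 3 now forces $b=0$. □

**Remark 2.** In the setting of Proposition 4, let $\lambda=1$ and use the non-dominated arcs. Every $s_g$–$t_g$ path of $G_g$ is then shortest, so a nested flow is locked exactly when $\kappa_g(A)=1$. For $U=\infty$, inequality (2) defines a facet if and only if every nested flow has two arc-disjoint shortest paths. For $U=1$, it defines a facet if and only if no flow is nested. The AJL condition is therefore correct in this last case. □

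### 3.4. Complexity of the Facet Condition

The AJL condition can be checked in polynomial time. Unless P = NP, no correct general condition can be.

**Proposition 5.** *Deciding whether a given cut inequality defines a facet of $\mathscr P$ is NP-complete. This remains true for a shortest path in a two-way network with two flows and common tolerance $\lambda=6/5$.*

*Proof.* By Lemma 1 and Proposition 1, a certificate consists of $|A|+|F|$ affinely independent integer vectors $(x,u)$ that extend to solutions on the face. Integer vectors suffice because the bounds in (6) are integers. The certificate is verified by shortest path and maximum flow computations.

For hardness, we reduce from the NP-complete Hamiltonian path problem (Garey and Johnson 1979). Let $(V,E)$ be an undirected graph with $n\ge6$ nodes. Add nodes $s,s',a,c,t$, and create the following two-way links:

- $\{s,s'\}$ of length $3n-8$ and $\{s',a\}$ of length $2n-4$;
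- $\{a,c\}$, $\{c,t\}$, the edges of $E$, and $\{a,v\}$ and $\{v,t\}$ for all $v\in V$, each of length one.

Flow $f$ goes from $s$ to $t$, flow $g$ goes from $s'$ to $t$, and $p$ visits $s,s',a,c,t$. We have $\xi_f=5n-10$ and $\xi_g=2n-2$. The extra length allowed is $n-2$ for $f$ and $(2n-2)/5$ for $g$. Both lie in $[2,n-2]$.

Every unit arc is on an $a$–$t$ walk of length at most four, and is therefore non-dominated for both flows. Traversing a long link in both directions adds at least $4n-8>n-2$. Hence $G_g$ consists of $(s',a)$ and the unit arcs, and $G_f$ has the additional arc $(s,s')$. Assumptions (A1) and (A2) hold, $g$ is nested, and $\kappa_g(A)=1$.

An $s'$–$t$ path $q$ of $G_g$ that avoids an arc $e\in p_g$ must avoid $c$, and it passes through some number $m\ge1$ of nodes of $V$. The only $s$–$t$ path in $(p-e)\cup q$ is $(s,s')$ followed by $q$. Its length is $\xi_f+m-1$, so it fails to be a route exactly when $m=n$. Thus $g$ is not locked if and only if $(V,E)$ has a Hamiltonian path. Proposition 4 completes the reduction. □

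### 3.5. Facets Supported on Corridors

We now turn to extreme inequalities other than (2). A *corridor* has distinct nodes $s_f=v_0,v_1,\dots,v_k=t_f$. Its $i$th *bundle* consists of distinct $v_{i-1}$–$v_i$ paths $q_{i0},\dots,q_{im_i}$, called *branches* and listed by nondecreasing length. We allow $m_i=0$. An interior node of a branch lies on no other branch.

A *choice* $h=(h_1,\dots,h_k)$ selects the branch $q_{ih_i}$ in each bundle. It is *long* if the total length exceeds $\bar\lambda_f$. Let $z^h$ be the binary vector indexed by the pairs $(i,l)$ with $0\le l<m_i$, where $z^h_{il}=1$ exactly when $l<h_i$.

**Proposition 6.** *Let the support $S$ of $\alpha\ge0$ be a corridor. Then $\alpha$ is a vertex of $\mathscr B_f$ if and only if the following hold:*

*(a) $\alpha$ has a constant value $a_{il}$ on each branch $q_{il}$, and $\sum_{l=0}^{m_i}a_{il}=1$ for each $i$;*

*(b) $\sum_i\sum_{l<h_i}a_{il}\ge1$ for every long choice $h$;*

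*(c) the vectors $z^h$ of the long choices with equality in (b) have rank $\sum_im_i$.*

*Proof.* A set of *type I* has one arc from each branch of one bundle. A set of *type II* has, for some long choice $h$, one arc from each branch $q_{il}$ with $l<h_i$. Both types meet every route contained in $S$, so they become blocking when $A\setminus S$ is added.

Conversely, suppose that a blocking set contains no set of type I. Selecting the first branch that it misses in each bundle gives a long choice, so it contains a set of type II. The face of $\mathscr B_f$ on which all coordinates outside $S$ vanish is therefore described by nonnegativity and the constraints of these two types.

A vertex of $\mathscr B_f$ is coordinatewise minimal in $\mathscr B_f$. Replacing the coefficients on a branch by their minimum preserves all constraints, so a vertex is constant on branches. The positive coefficient $a_{im_i}$ occurs only in constraints of type I, so minimality gives $\sum_la_{il}=1$. Thus (a) is necessary.

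Given (a), condition (b) says that $\alpha\in\mathscr B_f$. All constraints of type I are then active. Their equations define the vectors that are constant on branches with sum one in each bundle. These vectors are freely parametrized by the values $a_{il}$ with $l<m_i$. No nonnegativity constraint on $S$ is active, so the active constraints determine $\alpha$ uniquely if and only if (c) holds. □

Suppose now that $m$ bundles have two branches and the others have one. Let $p$ use all first branches and $p'$ all last branches. Let $\Delta_1\ge\dots\ge\Delta_m\ge0$ be the extra lengths of the $m$ second branches, and put $\sigma=\bar\lambda_f-d(p)$.

**Corollary 2.** *Let $2\le j<m$ and $\Delta_1+\dots+\Delta_{j-1}\le\sigma$. The detour inequality*

$$x(p)+(j-1)\,x(p')+j\,u_f\ge j \tag{10}$$

*is $j$ times a blocking inequality. The latter is extreme if and only if*

$$\Delta_2+\dots+\Delta_{j+1}>\sigma\quad\text{and}\quad\Delta_1+\dots+\Delta_{j-1}+\Delta_m>\sigma. \tag{11}$$

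*Under the hypothesis of Corollary 1, inequality (10) defines a facet of $\mathscr P$ if and only if (11) holds.*

*Proof.* The vector $\alpha=(\chi^p+(j-1)\chi^{p'})/j$ satisfies (a). Long choices correspond to sets $I\subseteq\{1,\dots,m\}$ with $\Delta(I)>\sigma$. Each has at least $j$ elements, which gives (b). Equality holds for the long sets of size $j$.

Suppose that these sets have rank $m$. One of them contains $m$, which gives the second condition in (11). One of them omits 1, since otherwise they would all satisfy $jz_1=\sum_iz_i$. This gives the first condition.

Conversely, assume (11). All $j$-subsets of $\{1,\dots,j+1\}$ are long, and they span the first $j+1$ coordinates. The long sets $\{1,\dots,j-1,i\}$ with $i>j+1$ supply the remaining coordinates. □

This last rank argument is the classical one for extended knapsack covers (Balas 1975, Wolsey 1975).

### 3.6. Separation Problem

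The support of a cut inequality has treewidth one, and a corridor has treewidth at most two, where arc directions are ignored. We can enforce all these inequalities together in an arbitrary network. The construction combines the distance labels used for length-bounded cuts by Kolman (2018) with the standard gluing of Sherali–Adams distributions along a tree decomposition (see Bienstock and Ozbay 2004, Wainwright and Jordan 2004).

**Proposition 7.** *Fix $\tau\ge1$. Assume integer lengths, and let $L=\lfloor\bar\lambda_f\rfloor$. Given rational $x^*\ge0$ and $u_f^*$, one can find a violated blocking inequality of $f$, or certify that none with support of treewidth at most $\tau$ is violated. The running time is polynomial in $L$ and the input size.*

*Proof.* If $u^*_f\ge1$, nothing is violated. Otherwise put $z=x^*/(1-u_f^*)$.

A *labeling* of $T\subseteq N$ is a map $\pi:T\to\{0,\dots,L+1\}$ that gives $s_f$ the label 0 and $t_f$ the label $L+1$ whenever they belong to $T$. We seek a probability distribution $\mu_T$ on the labelings of each set $T$ with $|T|\le\tau+1$. These distributions must be consistent under restriction and satisfy

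$$\mu_{\{v,v'\}}\big(\pi_{v'}>\pi_v+d_e\big)\le z_e\qquad e=(v,v')\in A. \tag{12}$$

This is a linear system of size polynomial in $|N|$ and $L$.

The system is feasible when $z$ is replaced by $\chi^B$ for a blocking set $B$. To see this, label each node by its distance from $s_f$ in $G-B$, truncated at $L+1$. If the system is infeasible for $z$, the Farkas lemma therefore gives $\beta\ge0$ and $\beta_0$ such that $\beta z<\beta_0\le\beta(B)$ for all blocking $B$. Since $z\ge0$, we have $\beta_0>0$. Then $\alpha=\beta/\beta_0$ yields a violated blocking inequality.

Suppose instead that the system is feasible, and let $\alpha\in\mathscr B_f$ have support $S$ of treewidth at most $\tau$. Root a tree decomposition of $(N(S),S)$ of that width. Sample the labels of the root bag from its distribution. Then sample each further bag conditionally on the labels it shares with its parent. By consistency, the resulting labeling of $N(S)$ has marginal $\mu_T$ on every bag $T$.

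Let $B$ consist of the arcs $e=(v,v')\in S$ with $\pi_{v'}>\pi_v+d_e$. Every $s_f$–$t_f$ path in $S\setminus B$ has length at least $L+1$. So $B\cup(A\setminus S)$ is blocking and $\alpha(B)\ge1$. Taking expectations and using (12) gives $\alpha z\ge1$, which is (7) at $(x^*,u^*_f)$. □

The inequality returned by the algorithm need not itself have support of treewidth at most $\tau$.

## 4. Study of the Lower Bound

We measure the effect of the new inequalities on single-flow instances. Let $z_{\rm IP}$ and $z_{\rm LP}$ be the optimal values of PM and of its linear relaxation, and let $n=|N|$. The network in part (b) is a weighted variant of a chain construction of Baier et al. (2010).

**Proposition 8.** *Suppose that $F=\{f\}$.*

*(a) We have $z_{\rm IP}\le n\,z_{\rm LP}$. Adding all blocking inequalities raises the linear programming bound to $z_{\rm IP}$.*

*(b) For every even $k\ge4$, there is an instance with $n=2k+1$, unit lengths and $\lambda_f=3/2$ in which $z_{\rm IP}/z_{\rm LP}\ge(n+3)/8$. One facet of the form (10) raises its bound to $z_{\rm IP}$.*

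*Proof.* (a) Let $w^*$ be the least cost of a blocking set. Then $z_{\rm IP}=\min\{w^*,c_f\xi_f\}$. A fractional solution has damage cost at least $c_f\xi_fu_f$. If $u_f\ge1/n$, its cost is at least $c_f\xi_f/n$. Otherwise (2) shows that the arcs with $x_e\ge1/n$ form a blocking set, so its cost is at least $w^*/n$.

The second claim is trivial if $w^*=0$. Otherwise $w/w^*\in\mathscr B_f$. Its blocking inequality bounds the cost from below by

$$w^*\max\{0,1-u_f\}+c_f\xi_fu_f\ge z_{\rm IP}.$$

(b) Take a corridor with $k$ bundles and put $c_f=1$. Each bundle has a direct arc of cost one and a two-arc branch whose arcs each cost $k$. Every route uses at least $k/2$ direct arcs. Setting $x_e=2/k$ on the direct arcs and all other variables to zero is feasible for the relaxation, so $z_{\rm LP}\le2$.

In Corollary 2 we have $m=k$, all $\Delta_i=1$ and $\sigma=k/2$. Hence (10) defines a facet for $j=k/2+1$. Any fractional solution satisfying it has cost at least

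$$x(p)+k\,x(p')+k\,u_f\ge j.$$

Stations on $j$ direct arcs attain this value. Thus $z_{\rm IP}=k/2+1$, and the ratio is at least $(k+2)/4=(n+3)/8$. □

## 5. Conclusions

Under (A1) and (A2), we have determined the dimension of the face of every blocking inequality of the pathcut polytope. Other flows lower this dimension only when they are rigid and take part in a relation. For shortest paths in two-way networks with a common tolerance, the loss is exactly the number of locked flows, and deciding whether it is zero is NP-complete. The larger class also contains facets that improve the lower bound by a factor linear in the number of nodes.

For arbitrary routes, our exact criterion remains a rank condition over exponentially many sets, and the explicit necessary and sufficient conditions given by Proposition 3 do not coincide. We have not run computational experiments, so the value of the detour inequalities on real road networks remains to be tested.
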